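\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\1}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\data}{\boldsymbol{X},\boldsymbol{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tPi}{\widetilde{\Pi}}
\newcommand{\Risk}{\mathrm{Risk}_n}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\title{Bayesian Trees Without the Logarithm:\\ The Price of an Unknown Partition}
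\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regression tree with $K$ leaves can be estimated from $n$ observations with squared error $K/n$ if its partition is known. When the partition is learned from $d$ predictors, the available guarantees are of order $K\log(nd)/n$. We determine when the factor $\log n$ has to be paid. For designs whose density is bounded above and below, we construct an explicit prior on all axis-parallel trees whose posterior satisfies an oracle inequality with a complexity term that does not involve $n$. The constants do not depend on $d$. On balanced trees the posterior adaptively attains the rate $K\log(2d)/n$, which we show to be minimax. For an arbitrary tree in fixed dimension, we find the local minimax risk up to constants. It is governed by the thinnest leaf touching each cut. The prior weights every cut by the size of the jump across it. We prove that the usual independent standard normal step heights cannot replace this construction: with two predictors, no prior on partitions then achieves the rate $1/n$ on balanced trees with eight leaves. On a grid, our oracle bound for balanced trees is also attained by an estimator computable in polynomial time. The upper bounds rest on a dimension-free formula for the $L_2$ distance between nearby trees.
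\end{abstract}

\section{Introduction}
Regression trees \cite{cart} and their Bayesian versions \cite{Chipman1998,Denison1998} solve two problems at once. They choose a partition of the covariate space, and they estimate one height in each cell. The second problem is parametric, with squared error $K/n$ for $K$ cells. A basic question about these methods is how much the first problem adds.

Van der Pas and Ro\v{c}kov\'a \cite{vdPR} studied this question for Bayesian histograms with one predictor. They restricted attention to balanced partitions and showed that the posterior comes within a logarithmic factor of an oracle that knows the jumps. The theory has since been extended to many predictors and to ensembles, but for trees with freely placed splits the logarithm has remained. It enters when one counts the $nd$ possible splits at each node.

This count is of the right order in the worst case, because a tiny leaf can be hidden anywhere. It says little about the trees for which the method is intended, whose leaves all hold a fair share of the data. Do such trees cost a logarithm too? Which feature of a partition decides the matter? Can a single posterior distribution pay only what each tree requires? This paper addresses these three questions.

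\subsection*{Related Work}
Posterior concentration for multivariate trees and forests is established, up to logarithmic factors, in \cite{RvdP,RS,LY,JR}. The closest oracle inequalities concern optimal regression trees. Chatterjee and Goswami \cite{CG} obtain the complexity term $K\log n$ on a grid, along with a worst-case lower bound of order $K\log(en/K)$. Xu, Ghosh and Tan \cite{XGT} obtain $K\log(nd)$ for every random design. Penalties linear in $K$ are known to suffice for dyadic trees \cite{Blanchard,Akakpo}, where there are no thresholds to estimate.

More is known for one predictor. Gao, Han and Zhang \cite{GHZ} show that the minimax risk is of order $\log\log n/n$ for two steps and $K\log(en/K)/n$ for $K\ge3$ steps. Short segments are harder to detect than long ones \cite{CW}, and penalties that favor well-spaced change points appear in \cite{ZS,VFLR}. Brunel \cite{Brunel} proves that an interval with known height and with length bounded below can be estimated at the rate $1/n$, and conjectures the same for parametric families of large sets in higher dimensions.

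Several of our tools are borrowed. Priors that spread mass evenly over a net go back to \cite{GGV}. Model weights that remove logarithms are used in \cite{GLV,GVZ}. We bound posterior numerators by the square-root argument of \cite{WLP}.

\subsection*{Our Contributions}
We assign to every tree partition $T$ a complexity $D(T)$ that depends on its geometry and not on $n$. It is of order $K\log(2d)$ when $T$ is balanced. Theorem~\ref{thm:oracle} gives a prior whose posterior risk is at most a constant multiple of
\[
\inf_{T,\bb}\bigl\{\|f_{T,\bb}-f_0\|^2+D(T)/n\bigr\}
\]
for every bounded $f_0$ and all $n$ and $d$. Up to constants, this is never worse than the bound with $K\log(2nd)$ in place of $D(T)$.

We then prove matching lower bounds. The minimax risk over balanced trees is of order $K\log(2d)/n$ (Theorem~\ref{thm:balanced}). For fixed $d$, the minimax risk in a neighborhood of \emph{any} given tree is of order
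\[
\frac1n\Bigl(K+\sum_{\text{cuts }v}\log\frac{\text{width of the narrower child of }v}{\text{width of the thinnest leaf touching }v}\Bigr),
\]
provided that $n$ is large enough to populate the leaves (Theorem~\ref{thm:local}).

Our prior makes the thresholds and the step heights dependent. Theorem~\ref{thm:indep} shows that, with two predictors, the independent normal heights of \cite{vdPR} rule out the oracle rate whatever prior is placed on the partition. Finally, Theorem~\ref{thm:grid} removes the logarithm from the optimal regression tree of \cite{CG} by a change of penalty that leaves its running time unchanged.

\subsection*{Notation}
We write $|\Omega|$ for Lebesgue measure and $\|\cdot\|$ for the Lebesgue $L_2$ norm on $(0,1]^d$. The $L_2$ norm on a set $S$ is $\|\cdot\|_S$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the number $B$ in Assumption~\ref{ass:design}. Primes mark quantities that belong to a second tree $T'$.

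\section{Bayesian Tree Regression}
We observe independent pairs $(X_i,Y_i)$ with
\begin{equation}\label{eq:model}
Y_i=f_0(X_i)+\xi_i,\qquad \xi_i\sim N(0,1),\qquad i=1,\dots,n,
\end{equation}
where $X_i$ has density $q$ on $(0,1]^d$ and is independent of $\xi_i$. The density need not be known.

\begin{assumption}(Bounded Design and Signal)\label{ass:design}
For a known $B\ge1$, we have $1/B\le q\le B$ and $|f_0|\le B$.
\end{assumption}

A \emph{tree} $T$ is a finite rooted binary tree whose nodes $z$ carry cells $\Omega_z$. The root carries $(0,1]^d$. Each internal node $v$, called a \emph{cut}, has a variable $j_v$ and a threshold $u_v$. Its left and right children carry $\Omega_v\cap\{x_{j_v}\le u_v\}$ and $\Omega_v\cap\{x_{j_v}>u_v\}$, both nonempty. Let $p_v$ be the fraction of the volume of $\Omega_v$ that goes to the left. We number the leaves $k=1,\dots,K$ from left to right and put $\mu_k=|\Omega_k|$. A parameter $\theta=(T,\bb)$ defines the step function
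\[
f_\theta=\sum_{k=1}^K\beta_k\1_{\Omega_k}.
\]

The \emph{skeleton} of $T$ consists of its shape and its variables. A cut $v$ is a \emph{face} of a node $z$, written $v\sim z$, if $v$ is a proper ancestor of $z$ and $u_v$ is an endpoint of the side of $\Omega_z$ in direction $j_v$. This happens exactly when the path from $v$ to $z$ turns towards $u_v$ at every later cut in the variable $j_v$. Hence the relation depends only on the skeleton. Every node has at most $2d$ faces.

The prior has two ingredients: a weight on the partition, and a joint density for the thresholds and the heights.

\subsection{Prior Weight of a Tree Partition}
Three widths, all measured in direction $j_v$, are attached to a cut $v$. They are the width $w_v$ of $\Omega_v$, the width $r_v$ of its narrower child, and the smallest width $m_v$ of a leaf $k$ with $v\sim k$. If $v\sim z$, then $v$ is a face of some leaf inside $\Omega_z$. Therefore
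\begin{equation}\label{eq:m}
m_v\le\text{width of $\Omega_z$ in direction $j_v$}\qquad\text{whenever }v\sim z.
\end{equation}
In particular, $m_v\le r_v$.

\begin{definition}(Complexity of a Tree)\label{def:D}
We set $D(T)=K\log(2d)+\Gamma(T)+\Lambda(T)$, where
\[
\Gamma(T)=\sum_v\log\frac{r_v}{m_v},\qquad
\Lambda(T)=\sum_{k=1}^{K-1}\log\Bigl(1+\Bigl|\log\frac{\mu_{k+1}}{\mu_k}-\gamma_k\Bigr|\Bigr).
\]
Here $\gamma=(\gamma_1,\gamma_2,\dots)$ is a fixed real sequence, with default value $\gamma=0$.
\end{definition}

The first term pays for the skeleton and the heights. The term $\Gamma$ pays for locating thin leaves. For example, a small box of volume $\mu$ in the middle of the cube, isolated by $2d$ cuts, has $\Gamma=\log(1/\mu)+O(d)$. The same box in a corner, isolated by $d$ cuts, has $\Gamma=0$. The doubly logarithmic term $\Lambda$ pays for the orders of magnitude of the leaves. The sequence $\gamma$ expresses a prior guess about them, and a nonzero $\gamma$ is needed only for Theorem~\ref{thm:local}.

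A cruder complexity, which is additive over the nodes, is
\[
H(T)=K\log(2d)+\sum_v\log\frac1{p_v(1-p_v)}.
\]

\begin{definition}(Balanced Trees)
For $0<\rho\le1/2$, a tree is \emph{$\rho$-balanced} if $\rho\le p_v\le1-\rho$ for all cuts $v$, or if $\mu_k\ge\rho\mu_l$ for all leaves $k,l$. We write $\cB(K,\rho)$ for the set of $\rho$-balanced trees with at most $K$ leaves.
\end{definition}

The second alternative is the multivariate form of the balancing condition in \cite{vdPR}. Neither alternative restricts the depth of the tree or the aspect ratios of its cells.

\begin{lemma}\label{lem:D}
Let $\gamma=0$. Then $D(T)\le3H(T)$ for every tree, and $D(T)\le3K\log(4d/\rho)$ for $T\in\cB(K,\rho)$.
\end{lemma}
\begin{proof}
Give the two edges leaving a cut $z$ the fractions $p_e=p_z$ and $p_e=1-p_z$. For each cut $v$, choose a leaf $k(v)$ that attains $m_v$. Let $E_v$ be the set of edges on the path from $v$ to $k(v)$ that leave a cut in the variable $j_v$. If an edge leaving $z\ne v$ belongs to $E_v$, then $v$ is the face of $z$ towards which that edge points. Thus, apart from their first edges, the sets $E_v$ are disjoint. We record that
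\begin{equation}\label{eq:paths}
m_v=w_v\prod_{e\in E_v}p_e,\qquad \sum_v\mathrm{card}(E_v)\le3K.
\end{equation}
The first edge of $E_v$ has $p_e\ge r_v/w_v$, so $\Gamma\le\sum_e\log(1/p_e)$. Next, $|\log(\mu_{k+1}/\mu_k)|$ is at most the sum of $\log(1/p_e)$ along the path between the leaves $k$ and $k+1$. Each edge lies on at most two such paths, so $\Lambda\le2\sum_e\log(1/p_e)$. This proves $D\le3H$, and with it the second claim when $\rho\le p_v\le1-\rho$.

Suppose now that $\mu_k\ge\rho\mu_l$ for all $k,l$, and that $T$ has exactly $K$ leaves. Then $\mu_k\ge\rho/K$ and $\Lambda\le K\log(1/\rho)$. Let $V_v$ be the volume of the smaller child of $v$. The cross-section of $\Omega_{k(v)}$ is contained in that of $\Omega_v$, so $r_v/m_v\le V_v/\mu_{k(v)}\le KV_v/\rho$. Among the children of any $i$ cuts there are $i+1$ disjoint cells. Hence the $i$th largest $V_v$ is at most $1/(i+1)$, and
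\[
\Gamma\le\sum_{i=2}^K\log\frac{K}{i\rho}\le K+K\log(1/\rho).\qedhere
\]
\end{proof}

\subsection{Prior on Thresholds and Step Heights}
Fix a cut $v$. Write $x=(y,x_{j_v})$ and let $S_v$ be the projection of $\Omega_v$ onto the $y$ coordinates. For $d=1$, this is a point of measure one. By the definition of $m_v$, there are step functions $g_v^-$ and $g_v^+$ on $S_v$ such that
\begin{equation}\label{eq:trace}
f_\theta(y,x_{j_v})=
\begin{cases}
g_v^-(y),& u_v-m_v<x_{j_v}\le u_v,\\
g_v^+(y),& u_v<x_{j_v}\le u_v+m_v.
\end{cases}
\end{equation}
The \emph{jump energy} of the cut is $J_v=\|g_v^+-g_v^-\|_{S_v}^2$.

\begin{definition}(Jump-Weighted Prior)\label{def:prior}
For $\lambda\ge1$, let $\tPi$ be the measure that has, on each skeleton, the density
\[
e^{-\lambda D(T)}\,W(\theta),\qquad
W(\theta)=\prod_{k=1}^K(1+n\mu_k)^{1/2}\prod_v\Bigl(\frac1{m_v}+nJ_v\Bigr),
\]
with respect to Lebesgue measure on the thresholds $\uu=(u_v)$ and the heights $\bb\in[-B,B]^K$. The prior $\Pi$ is $\tPi$ divided by its total mass.
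\end{definition}

We verify below that the total mass is finite. The data resolve $\beta_k$ to within $(n\mu_k)^{-1/2}$ and $u_v$ to within $(nJ_v)^{-1}$. Thus $W$ counts distinguishable trees per unit of parameter volume, as Jeffreys' prior does in a regular model.

\subsection{Geometry of Nearby Trees}
With several predictors, the thresholds interact. Take a horizontal jump of size one in the square, broken by a vertical cut into two halves at levels $a$ and $b$. The vertical cut has energy $|a-b|$, which changes by an arbitrarily large factor under small changes of $a$. The next lemma shows that such interactions affect the total distance only by a constant factor, for every depth and dimension.

We say that $T'$ is \emph{close} to $T$ if the skeletons agree and $|u_v'-u_v|\le m_v/(16d)$ for all $v$. By \eqref{eq:m}, each endpoint of each side of each cell then moves by at most $1/(16d)$ times the length of that side. Consequently, every such vector $\uu'$ defines a tree, and
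\begin{equation}\label{eq:close}
\frac78\le\frac{m_v'}{m_v},\ \frac{r_v'}{r_v}\le\frac98,\qquad
\frac78\,\mu_k\le|\Omega_k\cap\Omega_k'|\le\mu_k'\le e^{1/8}\mu_k.
\end{equation}
It follows that $D(T')\le D(T)+K$.

\begin{lemma}\label{lem:geometry}
Let $T'$ be close to $T$, let $\bb,\bb'\in\R^K$, and put $f=f_{T,\bb}$ and $f'=f_{T',\bb'}$. Then
\begin{equation}\label{eq:metric}
\frac16\|f-f'\|^2\le\sum_k\mu_k(\beta_k-\beta_k')^2+\sum_vJ_v|u_v-u_v'|\le20\|f-f'\|^2.
\end{equation}
Moreover, there are numbers $A_v\ge0$ such that
\begin{equation}\label{eq:A}
\sum_vm_vA_v\le4d\|f-f'\|^2,\qquad J_v'\le3J_v+5A_v,\qquad J_v\le3J_v'+5A_v,
\end{equation}
and both $W(\theta')/W(\theta)$ and its reciprocal are at most
\begin{equation}\label{eq:W}
\bigl[26d\,(1+n\|f-f'\|^2/K)\bigr]^K.
\end{equation}
\end{lemma}
\begin{proof}
Denote the functions in \eqref{eq:trace} for $f'$ by $h_v^\pm$. Put $\Delta_v=|u_v-u_v'|$, $\bar S_v=S_v\cap S_v'$ and
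\[
A_v=\|g_v^--h_v^-\|_{\bar S_v}^2+\|g_v^+-h_v^+\|_{\bar S_v}^2,\quad
\bar J_v=\|g_v^+-g_v^-\|_{\bar S_v}^2,\quad
\bar J_v'=\|h_v^+-h_v^-\|_{\bar S_v}^2.
\]

\paragraph{Changes along a cut}
The intervals $(u_v-m_v,u_v]$ and $(u_v'-m_v',u_v']$ overlap in length at least $m_v/2$. On the product of $\bar S_v$ and this overlap, $f-f'=g_v^--h_v^-$. The same argument applies to the right of the cut. Hence
\[
\frac{m_vA_v}2\le\sum_{k:\,v\sim k}\|f-f'\|_{\Omega_k}^2.
\]
A leaf has at most $2d$ faces, so summing over $v$ gives the first part of \eqref{eq:A}.

\paragraph{Trimming a cut}
The set $S_v\setminus\bar S_v$ is covered by at most $2d$ strips. There is one for each face $z$ of $v$ with $j_z\ne j_v$, and it consists of the points of $S_v$ with $|x_{j_z}-u_z|\le m_z/(16d)$. By \eqref{eq:m}, the set $S_v$ has width at least $m_z$ in direction $j_z$. By \eqref{eq:trace} applied to $z$, the functions $g_v^\pm$ do not depend on $x_{j_z}$ within distance $m_z$ of $u_z$. Each strip therefore carries at most a fraction $1/(16d)$ of $J_v$. Arguing in the same way for $T'$, where $m_z'\ge7m_z/8$, we get
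\[
\tfrac78J_v\le\bar J_v\le J_v,\qquad\tfrac67J_v'\le\bar J_v'\le J_v'.
\]
The triangle inequality gives $\bar J_v'\le2\bar J_v+4A_v$ and $\bar J_v\le2\bar J_v'+4A_v$. This completes \eqref{eq:A}.

\paragraph{Equal heights}
Assume that $\bb=\bb'$, and send a point $x$ down both trees. If the two paths agree, then $f(x)=f'(x)$. They first separate at $v$ exactly when $y\in\bar S_v$ and $x_{j_v}$ lies between $u_v$ and $u_v'$. Since $\Delta_v\le\min(m_v,m_v')$, equation \eqref{eq:trace} yields the identity
\[
\|f-f'\|^2=\sum_{v:\,u_v<u_v'}\Delta_v\|g_v^+-h_v^-\|_{\bar S_v}^2
+\sum_{v:\,u_v>u_v'}\Delta_v\|g_v^--h_v^+\|_{\bar S_v}^2.
\]
Replace $h_v^\pm$ by $g_v^\pm$ on the right. By Minkowski's inequality and \eqref{eq:A},
\[
\Bigl|\,\|f-f'\|-\Bigl(\sum_v\Delta_v\bar J_v\Bigr)^{1/2}\Bigr|
\le\Bigl(\sum_v\Delta_vA_v\Bigr)^{1/2}\le\frac12\|f-f'\|.
\]
With $Q^2=\sum_v\Delta_vJ_v$, we conclude that $Q/2\le\|f-f'\|\le2Q$.

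\paragraph{General heights}
Let $P^2=\sum_k\mu_k(\beta_k-\beta_k')^2$ and $\tilde f=f_{T',\bb}$. We have just shown that $Q/2\le\|f-\tilde f\|\le2Q$. By \eqref{eq:close}, $\|f'-\tilde f\|\le e^{1/16}P$ and $P^2\le\frac87\|f-f'\|^2$. Thus $\|f-f'\|\le2Q+e^{1/16}P$ and $Q\le4.3\|f-f'\|$, which imply \eqref{eq:metric}.

Finally, by \eqref{eq:close} and \eqref{eq:A}, the factor of $W$ belonging to a cut $v$ changes by a ratio of at most $3+6nm_vA_v$ in either direction. The factor belonging to a leaf changes by at most $(8/7)^{1/2}$. The inequality of arithmetic and geometric means gives \eqref{eq:W}.
\end{proof}

The next lemma takes the place of the usual count of partitions.

\begin{lemma}\label{lem:patch}
There is a universal constant $\lambda_1$ with the following property. For every $d$ and $\gamma$, the set of all trees can be divided into countably many Borel sets $\cP$, called \emph{patches}, such that any two trees in a patch are close to each other and
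\[
\sum_\cP e^{-\lambda_1D_\cP}\le1,\qquad\text{where }D_\cP=\inf_{T\in\cP}D(T).
\]
\end{lemma}
\begin{proof}
Put $\sigma_k=\lfloor\log\mu_k-\sum_{l<k}\gamma_l\rfloor$, $s_k=\sigma_{k+1}-\sigma_k$ and $t_v=\lfloor\log(r_v/m_v)\rfloor$. Let $I_v$ be the half-open dyadic interval that contains $u_v$ and has length in $(m_v/(32d),m_v/(16d)]$. A patch consists of all trees with a given skeleton and given $(s_k)$, $(t_v)$ and $(I_v)$. Its members are close to each other, and
\[
D_\cP\ge K\log(2d)+\sum_vt_v+\sum_{k<K}\log\max(1,|s_k|).
\]

We count the possible intervals $I_v$ from the root downwards. Let $T$ and $T'$ share the skeleton, $(s_k)$, $(t_z)$ and the intervals of all proper ancestors of $v$. The difference $\sigma_k'-\sigma_k$ does not depend on $k$. Hence all the ratios $\mu_k'/\mu_k$ lie within a factor $e^2$ of each other, and $e^{-2}\le p_e'/p_e\le e^2$ for every edge.

Let $(a,b]$ be the side of $\Omega_v$ in direction $j_v$. Applying \eqref{eq:m} to the two children of $v$, we get $|a'-a|\le(u_v-a)/16$ and $|b'-b|\le(b-u_v)/16$. So $w_v'/w_v\in[15/16,17/16]$, and the width of each child changes by a factor of at most $8$. Measuring from the endpoint nearer to $u_v$ gives $|u_v'-u_v|\le8r_v$. Since $t_v'=t_v$, we also have $1/(8e)\le m_v'/m_v\le8e$. This leaves at most $Cde^{t_v}$ possibilities for $I_v'$, with $C$ universal.

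There are at most $(4d)^{K-1}$ skeletons with $K$ leaves. The sum in the lemma is therefore at most
\[
\sum_{K\ge1}(2d)^{-\lambda_1K}\Bigl[4Cd^2\sum_{t\ge0}e^{(1-\lambda_1)t}\sum_{s\in\mathbb Z}\max(1,|s|)^{-\lambda_1}\Bigr]^{K-1},
\]
which is at most one for a large universal $\lambda_1$.
\end{proof}

\section{Main Results}
We assess a prior by its posterior risk
\[
\Risk(f_0)=\E_{f_0}\int\|f_\theta-f_0\|^2\,\Pi(d\theta\mid\data).
\]
By Jensen's inequality, it bounds the risk of the posterior mean. For a set of trees $\mathcal T$, the minimax risk is
\[
\mathcal R_n(\mathcal T)=\inf_{\hat f}\ \sup_{T\in\mathcal T,\ \|\bb\|_\infty\le B}\E_{f_{T,\bb}}\|\hat f-f_{T,\bb}\|^2.
\]

\subsection{Posterior Concentration for Arbitrary Trees}
Our first theorem does not require $f_0$ to be a tree.

\begin{theorem}(Oracle Inequality)\label{thm:oracle}
There are constants $\lambda_0,c,C$, depending only on $B$, such that the following holds under Assumption~\ref{ass:design} for all $n$, $d$ and $\gamma$. Let $\Pi$ be the prior of Definition~\ref{def:prior} with $\lambda\ge\lambda_0$, and let
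\[
\e_n^2=\inf_{T,\ \|\bb\|_\infty\le B}\Bigl\{\|f_{T,\bb}-f_0\|^2+\frac{D(T)}n\Bigr\}.
\]
Then $\Pi$ is well defined, $\Risk(f_0)\le C\lambda\e_n^2$, and
\[
\E_{f_0}\Pi\bigl(\|f_\theta-f_0\|>M\e_n\mid\data\bigr)\le2e^{-cM^2n\e_n^2}\qquad\text{for all }M\ge\sqrt{C\lambda}.
\]
\end{theorem}

Two comments are in order. First, the default prior uses no information about the number of leaves, the relevant variables or the balance of the truth. Second, if $f_0$ is a step function on a fixed tree, the rate is $n^{-1/2}$ uniformly in the heights. No lower bound on the jumps is needed.

As in \cite{GGV,vdPR}, the proof combines an entropy bound with two bounds on prior mass. Here they are local to a patch. For a patch $\cP$ whose trees have $K$ leaves, let $\cA(\cP,g,R)$ be the set of all $\theta$ with $T\in\cP$, $\bb\in\R^K$ and $\|f_\theta-g\|\le R$. We will show the following for every $g\in L_2$.
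\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} For $0<\e\le R$, the set $\cA(\cP,g,R)$ can be divided into at most $(145R/\e)^{3K}$ Borel sets of $L_2$ diameter at most $\e$.
\item\label{C2} For $t>0$, we have $\tPi\bigl(\cA(\cP,g,\sqrt{t/n})\bigr)\le e^{-\lambda D_\cP}\,[Cd(1+t/K)^3]^K$.
\item\label{C3} For every $\theta$ with $\|\bb\|_\infty\le B$, we have $\tPi(\theta':n\|f_{\theta'}-f_\theta\|^2\le12K)\ge e^{-C\lambda D(T)}$.
\end{enumerate}

\begin{proof}
We establish the three bounds and then combine them.

\paragraph{\ref{C1}}
Fix $\theta\in\cA(\cP,g,R)$ and use it to define the norms
\[
|b|_\mu=\Bigl(\sum_k\mu_kb_k^2\Bigr)^{1/2},\qquad
|h|_*=\sum_vJ_v|h_v|+16dR^2\max_v\frac{|h_v|}{m_v}.
\]
By \eqref{eq:metric}, every $\theta'$ in the set satisfies $|\bb'-\bb|_\mu\le9R$ and $|\uu'-\uu|_*\le81R^2$. By \eqref{eq:A}, it also satisfies $\sum_vJ_v'|h_v|\le5|h|_*$ for all $h$. For two members $\theta',\theta''$, we apply \eqref{eq:metric} with center $\theta'$ and obtain
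\[
\|f_{\theta'}-f_{\theta''}\|^2\le7|\bb'-\bb''|_\mu^2+30|\uu'-\uu''|_*.
\]
A ball of radius $s$ in a normed space of dimension at most $K$ can be divided into at most $(1+4s/\delta)^K$ Borel sets of diameter at most $\delta$. Use this with $\delta=\e/4$ for the heights and $\delta=\e^2/60$ for the thresholds.

\paragraph{\ref{C2}}
Fix a member $\theta$ of the set and change variables to
\[
b_k=(1+n\mu_k)^{1/2}(\beta_k'-\beta_k),\qquad h_v=(m_v^{-1}+nJ_v)(u_v'-u_v).
\]
We may take $\bb,\bb'\in[-B,B]^K$. The Jacobian is $W(\theta)$, so by \eqref{eq:W} the new density is at most $e^{-\lambda D_\cP}[26d(1+4t/K)]^K$. By \eqref{eq:metric}, the set lies in
\[
\Bigl\{\sum_kb_k^2\le4B^2K+80t\Bigr\}\times\Bigl\{\sum_v|h_v|\le K+80t\Bigr\}.
\]
These two balls have volumes at most $[C(1+t/K)]^{K/2}$ and $[C(1+t/K)]^{K}$.

Take $g=0$ and $t=nB^2$ in \ref{C2}, and use $(1+t/K)^{3K}\le e^{3t}$ and $(Cd)^K\le e^{C'D_\cP}$. Lemma~\ref{lem:patch} then shows that $\tPi$ is finite once $\lambda_0$ is large enough.

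\paragraph{\ref{C3}}
In the same variables, consider the box $|b_k|\le1$, $|h_v|\le1/(16d)$. Its trees are close to $T$, so $D(T')\le D(T)+K$, and \eqref{eq:metric} gives $n\|f_{\theta'}-f_\theta\|^2\le12K$. Since $B\ge1$, the part of the box with $\|\bb'\|_\infty\le B$ has volume at least $(16d)^{-K}$. By \eqref{eq:W}, the density there is at least $e^{-\lambda(D(T)+K)}(338d)^{-K}$. The claim follows from $K\log(2d)\le D(T)$.

\paragraph{Conclusion}
Let $p_f$ be the density of one observation and let $d_H(p,p')^2=\int(\sqrt p-\sqrt{p'})^2$. Then $d_H(p_f,p_g)^2=2\int(1-e^{-(f-g)^2/8})\,q$. For functions bounded by $B$ this gives
\[
c_1\|f-g\|\le d_H(p_f,p_g)\le c_2\|f-g\|.
\]
Write $\ell_n(\theta)=\prod_{i\le n}(p_{f_\theta}/p_{f_0})(X_i,Y_i)$ and $Z_n(\cA)=\int_\cA\ell_n\,d\tPi$.

Consider the shell $\mathcal S_t=\{t<n\|f_\theta-f_0\|^2\le2t,\ \|\bb\|_\infty\le B\}$. By \ref{C1}, its part over one patch can be divided into $C^K$ sets $\cA$ of Hellinger diameter at most $\frac{c_1}2\sqrt{t/n}$. Hellinger balls are convex, so every mixture $\bar p$ of densities from such a set has $d_H(\bar p,p_{f_0})\ge\frac{c_1}2\sqrt{t/n}$. The ratio $Z_i(\cA)/Z_{i-1}(\cA)$ equals $(\bar p/p_{f_0})(X_i,Y_i)$ for a mixture $\bar p$ determined by the earlier observations. The conditional mean of its square root is $1-d_H(\bar p,p_{f_0})^2/2$. Hence, as in \cite{WLP},
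\[
\E_{f_0}\sqrt{Z_n(\cA)}\le\sqrt{\tPi(\cA)}\;e^{-c_1^2t/8}.
\]
Now apply \ref{C2} and the elementary bound $(1+2t/K)^{3K/2}\le C^Ke^{c_1^2t/16}$. For large $\lambda_0$, Lemma~\ref{lem:patch} gives
\[
\E_{f_0}\sqrt{Z_n(\mathcal S_t)}\le e^{-c_1^2t/16}\sum_\cP e^{(C-\lambda/2)D_\cP}\le e^{-c_1^2t/16}.
\]
Let $Z^{(t)}=Z_n(n\|f_\theta-f_0\|^2>t)$. Summing over the shells $\mathcal S_{2^it}$, we find $\E_{f_0}\sqrt{Z^{(t)}}\le2e^{-c_1^2t/16}$ for $t\ge16/c_1^2$.

It remains to control $Z=\int\ell_n\,d\tPi$. Choose $\theta^*$ that attains the infimum $\e_n^2$ within a factor of two. The set in \ref{C3} around $\theta^*$ has mass at least $e^{-C\lambda n\e_n^2}$, and on this set $\|f_\theta-f_0\|^2\le C\e_n^2$. For its members,
\[
\E_{f_0}\ell_n(\theta)^{-1}=\Bigl(\int e^{(f_\theta-f_0)^2}q\Bigr)^n\le e^{Cn\e_n^2}.
\]
Jensen's inequality yields $\E_{f_0}Z^{-1}\le e^{C\lambda n\e_n^2}$. Since $Z^{(t)}/Z\le1$, H\"older's inequality gives
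\[
\E_{f_0}\frac{Z^{(t)}}Z\le\E_{f_0}\Bigl(\frac{Z^{(t)}}Z\Bigr)^{1/4}
\le\Bigl(\E_{f_0}\sqrt{Z^{(t)}}\Bigr)^{1/2}\bigl(\E_{f_0}Z^{-1}\bigr)^{1/4}
\le2e^{-c_1^2t/32+C\lambda n\e_n^2}.
\]
Note that $n\e_n^2\ge\log2$. The choice $t=M^2n\e_n^2$ proves the tail bound, and integration over $t$ proves the risk bound.
\end{proof}

\begin{remark}
Let $\gamma=0$. Rounding all thresholds to multiples of $1/n$ changes a tree function on a set of volume at most $K/n$. After empty cells are deleted, $H(T)\le K\log(4dn)$. Hence $\e_n^2\le C\inf_\theta\{\|f_\theta-f_0\|^2+K\log(2nd)/n\}$, so the classical rate is always recovered.
\end{remark}

\begin{remark}
The logarithm also disappears for piecewise smooth functions. Fix $d$, and suppose that $|f_0(x)-f_0(x')|\le\sum_j|x_j-x_j'|^{\alpha_j}$ within each leaf of a fixed unknown tree, where $0<\alpha_j\le1$. Put $1/\alpha=\sum_j1/\alpha_j$. Repeated halving of the leaves gives an approximation with error $O(\delta)$ and $H=O(\delta^{-1/\alpha})$. The default posterior therefore contracts at the rate $n^{-\alpha/(2\alpha+1)}$.
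\end{remark}

\begin{remark}\label{rem:design}
Some condition on the design is necessary. Let $d=2$ and let $q$ be uniform on $(0,\frac14]^2\cup\{x_1+x_2>1\}$. For $s_i=\frac13+ih$ and $0\le i<\lfloor1/(3h)\rfloor$, consider the indicators of $\{x_1\le s_i+h,\ x_2\le1-s_i\}$. Their trees belong to $\cB(3,1/3)$, and all leaves have design probability bounded below. On the support of $q$, these functions differ from $\1_{(0,1/4]^2}$ by indicators of disjoint triangles of area $h^2/2$. With $h^2=c\log n/n$, Fano's inequality bounds the minimax squared $L_2(q)$ risk below by a multiple of $\log n/n$.
\end{remark}

\subsection{Minimax Rates for Balanced and Unbalanced Trees}
We now show that the rates of Theorem~\ref{thm:oracle} are the right ones, beginning with balanced trees.

\begin{theorem}(Balanced Trees)\label{thm:balanced}
Let $K\ge2$, $K\log(2d)\le n$ and $0<\rho\le1/2$. Under Assumption~\ref{ass:design}, the prior with $\gamma=0$ and $\lambda=\lambda_0$ satisfies
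\[
c\,\frac{K\log(2d)}n\le\mathcal R_n\bigl(\cB(K,\rho)\bigr)
\le\sup_{T\in\cB(K,\rho),\ \|\bb\|_\infty\le B}\Risk(f_{T,\bb})\le C\,\frac{K\log(2d/\rho)}n.
\]
\end{theorem}

For fixed $d$ and $\rho$, knowing the partition thus improves the risk by at most a constant factor.

To measure the difficulty of an individual tree $T$, we reveal its skeleton and the rough proportions of its splits. Let $\cN(T)$ be the set of trees $T'$ with the same skeleton and
\[
|p_v'-p_v|\le\tfrac12\min(p_v,1-p_v)\qquad\text{for all cuts }v.
\]

\begin{theorem}(Price of an Unknown Partition)\label{thm:local}
Let $T$ be any tree. Suppose that $n\ge3$ and that all leaves of all trees in $\cN(T)$ have volume at least $\log n/n$. Under Assumption~\ref{ass:design},
\[
c\,\frac{K+\Gamma(T)}n\le\mathcal R_n\bigl(\cN(T)\bigr)\le C\,\frac{K\log(2d)+\Gamma(T)}n.
\]
\end{theorem}

The constants do not depend on $T$. For fixed $d$, the oracle rate $K/n$ is therefore attainable on $\cN(T)$ if and only if $\Gamma(T)=O(K)$. Every edge of a tree in $\cN(T)$ has $p_e'\ge p_e^2$, so the volume condition holds as soon as $\min_k\mu_k^2\ge\log n/n$.

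Both lower bounds use the following form of Fano's inequality. Put $\kappa=1/(100B)$.

\begin{lemma}\label{lem:fano}
Let $L\ge1/2$, and let $F$ be a random function with $\|F\|^2\le L$ and
\begin{equation}\label{eq:smallball}
\mathbb P\bigl(\|F-g\|^2\le L/20\bigr)\le e^{-L/4}\qquad\text{for every }g\in L_2.
\end{equation}
If $f_0=\sqrt{\kappa/n}\,F$, then every estimator has $\E\|\hat f-f_0\|^2\ge cL/n$.

The hypotheses hold with $L=N\log(2s)$ in the following case. Each of $N$ disjoint cells supports $s$ orthogonal functions of squared norm $\log(2s)$. Independently on each cell, $F$ is one of these functions or its negative, chosen uniformly, and $F=0$ elsewhere.
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the event $\|\sqrt{n/\kappa}\,\hat f-F\|^2\le L/20$, and let $t=L/8$. If the data are generated from the zero function, independently of $F$, then $\mathcal E$ has probability at most $e^{-2t}$. The Kullback--Leibler divergence of the true joint law from this one is at most $B\kappa L/2$. The variational formula for the divergence gives
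\[
t\,\mathbb P(\mathcal E)\le B\kappa L/2+\log\bigl(1+e^{-2t}(e^t-1)\bigr)\le0.04\,t+te^{-t}.
\]
Since $t\ge1/16$, we get $\mathbb P(\mathcal E)\le0.98$, which proves the first claim.

In the special case, two different choices on a cell are at squared distance at least $2\log(2s)$. So all choices except the one nearest to $g$ contribute at least $\frac12\log(2s)$ to $\|F-g\|^2$. The event in \eqref{eq:smallball} thus requires the nearest choice on all but $\lfloor N/10\rfloor$ cells. Its probability is at most $(10e)^{N/10}(2s)^{-9N/10}\le(2s)^{-2N/5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
The upper bound follows from Theorem~\ref{thm:oracle} and Lemma~\ref{lem:D}. For the lower bound, let $N$ be the power of two in $(K/4,K/2]$. Divide the cube into $N$ equal slabs by repeated halving of the first variable. On each slab, take the $d$ functions that equal $\pm\sqrt{N\log(2d)}$ on its two halves in one coordinate direction. They are orthogonal, and Lemma~\ref{lem:fano} applies with $s=d$. The resulting $f_0$ is bounded by one and lives on a tree with $2N\le K$ leaves and all $p_v=1/2$.
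\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Every $T'\in\cN(T)$ has $1/2\le p_e'/p_e\le3/2$ on all edges.

\paragraph{Upper bound}
Apply \eqref{eq:paths} to $T'$, with its own sets $E_v'$. This gives $m_v'/w_v'\ge2^{-\mathrm{card}(E_v')}m_v/w_v$. Also $r_v'/w_v'\le\frac32r_v/w_v$, so $\Gamma(T')\le\Gamma(T)+3K$. Choose $\gamma_k=\log(\mu_{k+1}/\mu_k)$ for $k<K$, and $\gamma_k=0$ otherwise. Each edge lies on at most two paths between consecutive leaves, so $\Lambda(T')\le4K\log2$. Theorem~\ref{thm:oracle} with this $\gamma$ now bounds the risk of the posterior mean.

\paragraph{A random tree}
Lemma~\ref{lem:fano}, applied with $s=1$ to constants on the leaves of $T$, gives the lower bound $cK/n$. We may therefore assume that $\Gamma=\Gamma(T)\ge C_0K$ for a large universal $C_0$.

Let $k(v)$ and $E_v$ be as in \eqref{eq:paths} for the tree $T$, and put
\[
L_k=\sum_{v:\,k(v)=k}\log(r_v/m_v).
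\]
Then $\sum_kL_k=\Gamma$. A leaf has at most two faces in each direction, so $L_k\le2\log(1/\mu_k)\le2\log n$. Draw $T'\in\cN(T)$ by taking the $p_v'$ independent and uniform on their ranges, and set
\[
F=\sum_k\sqrt{L_k/\mu_k'}\;\1_{\Omega_k'}.
\]
Then $\|F\|^2=\Gamma$ and $\sqrt{\kappa/n}\,|F|\le1$. It suffices to verify \eqref{eq:smallball} with $L=\Gamma$.

\paragraph{A short description of a good match}
Fix $g$, and let $\nu$ be the measure with density $g^2$. We may assume that $\|g\|^2\le2\Gamma$, since otherwise the event in \eqref{eq:smallball} is empty. Define
\[
\mathcal K=\{k:\nu(\Omega_k')\ge1\},\qquad a_v=\bigl\lfloor\nu(\text{left child of $v$ in $T'$})\bigr\rfloor.
\]
For $k\notin\mathcal K$ we have $L_k\le2\|F-g\|_{\Omega_k'}^2+2$. Hence, on the event in \eqref{eq:smallball},
\begin{equation}\label{eq:captured}
\sum_{k\in\mathcal K}L_k\ge0.9\,\Gamma-2K.
\end{equation}
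The nondecreasing sequence $\lfloor\nu(\Omega_1'\cup\dots\cup\Omega_k')\rfloor$, $k\le K$, takes at most $\binom{\lfloor2\Gamma\rfloor+K}K$ values. Every cell is a union of consecutive leaves, so this sequence determines each $a_v$ up to two choices. Thus the pair $(\mathcal K,(a_v))$ takes at most $[4e(1+2\Gamma/K)]^K$ values.

\paragraph{Probability of one description}
Fix a value of the pair that satisfies \eqref{eq:captured}. Reveal the $p_v'$ one at a time, parents before children. When $v$ is reached, the cell $\Omega_v'$ is known and $u_v'$ is uniform on an interval of length $w_v'r_v/w_v$. By \eqref{eq:paths}, whatever happens later, the leaf $k(v)$ lies in a slab of $\Omega_v'$ that adjoins $u_v'$ on a known side and has width
\[
b_v=(3/2)^{\mathrm{card}(E_v)}\,w_v'm_v/w_v.
\]
Let $G(u)=\nu(\Omega_v'\cap\{x_{j_v}\le u\})$. If $k(v)\in\mathcal K$, the fixed value requires that $G(u_v')\in[a_v,a_v+1)$ and that $G$ increase by at least one across this slab. Since $G$ is monotone, any two thresholds meeting both requirements are less than $b_v$ apart. The conditional probability of meeting them is therefore at most $(3/2)^{\mathrm{card}(E_v)}m_v/r_v$.

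Multiply these bounds over all $v$ with $k(v)\in\mathcal K$, and use \eqref{eq:paths} and \eqref{eq:captured}. The fixed value has probability at most $(3/2)^{3K}e^{2K-0.9\Gamma}$. Summing over the values gives
\[
\mathbb P\bigl(\|F-g\|^2\le\Gamma/20\bigr)\le\bigl[14e^3(1+2\Gamma/K)\bigr]^Ke^{-0.9\Gamma}\le e^{-\Gamma/4},
\]
if $C_0$ is large enough.
\end{proof}

\begin{remark}
The default prior knows nothing about $T$, and its risk bound at $T$ exceeds the upper bound of Theorem~\ref{thm:local} only by a multiple of $\Lambda(T)/n$. Some price for adaptation is unavoidable. A tree with two leaves has $\Gamma=0$, and yet the minimax risk over all two-step functions on a one-dimensional grid is of order $\log\log n/n$ \cite{GHZ}. This agrees with the largest value of $\Lambda/n$ on that class.
\end{remark}

\subsection{Posterior Concentration for Independent Step Heights}
One might hope to keep the conjugate normal heights and to reach the same rates through a better prior on partitions. With two predictors this is impossible, even if that prior depends on $n$.

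\begin{theorem}(Independent Heights)\label{thm:indep}
Let $d=2$ and $q\equiv1$. Let $(\pi_n)$ be any sequence of probability distributions on trees, and let $\Pi_n$ draw $T$ from $\pi_n$ and then draw independent standard normal heights. Then there is a $\rho>0$ for which the posterior risk under $\Pi_n$ satisfies
\[
\limsup_{n\to\infty}\ \sup_{T\in\cB(8,\rho),\ \|\bb\|_\infty\le1}n\,\Risk(f_{T,\bb})=\infty.
\]
\end{theorem}

Under the jump-weighted prior, the same quantity is finite for every $\rho$. The obstruction is a jump of size $\delta$ whose two halves are offset by about $1/(n\delta^2)$. To detect the offset, the prior must put substantial mass on pairs of cuts at that distance. A prior that ignores $\delta$ has to do so at about $\log n$ scales simultaneously.

\begin{proof}
Suppose the contrary. Then for every $\rho$ there is an $R(\rho)>0$ such that $\Risk(f_0)\le R(\rho)^2/(8n)$ for all large $n$ and all $f_0$ in the class. In this proof, $\lesssim$ hides constants that do not depend on $n$ or on the quantities $\delta$ and $\tau$ introduced below, and $n$ is large. Write $\cU(g,r)=\{\theta:n\|f_\theta-g\|^2\le r^2\}$.

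\paragraph{Comparison of prior masses}
For $f_0$ in the class, $R=R(\rho)$ and every $r>0$, we claim that
\begin{equation}\label{eq:doubling}
\Pi_n(\cU(f_0,r))\le8e^{4r+2r^2}\,\Pi_n(\cU(f_0,R)).
\end{equation}
Indeed, each of the following three events has probability at least $3/4$:
\begin{gather*}
\Pi_n(\cU(f_0,R)\mid\data)\ge\tfrac12,\qquad
\int_{\cU(f_0,R)}\ell_n\,d\Pi_n\le4\,\Pi_n(\cU(f_0,R)),\\
\int\ell_n\,d\Pi_n\ge e^{-4r-2r^2}\,\Pi_n(\cU(f_0,r)).
\end{gather*}
The first two follow from Markov's inequality. The third follows from Jensen's and Markov's inequalities, because $\E_{f_0}|\log\ell_n|\le r+r^2/2$ on $\cU(f_0,r)$. The three events intersect, and this proves \eqref{eq:doubling}.

Put $R_0=R(1/3)$ and $P_n=\Pi_n(\cU(0,R_0))>0$. Let $\omega_r(T)=\Pi_n(\cU(0,r)\mid T)$ and $K_*=\sum_k\min(1,n\mu_k)\ge1$. Call a leaf \emph{large} if $\mu_k\ge1/n$. There are at most $K_*$ large leaves, and the other leaves have total area at most $K_*/n$. Set
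\[
\psi_s(T)=\E\bigl(e^{-sn\|f_\theta\|^2}\mid T\bigr)=\prod_k(1+2sn\mu_k)^{-1/2}.
\]
Since $(1+24x)/(1+6x)\ge e^{\min(1,x)}$ for $x\ge0$, we have $\psi_3\ge e^{K_*/2}\psi_{12}\ge e^{K_*/2-12r^2}\omega_r$. On the other hand, \eqref{eq:doubling} gives $\int\psi_3\,d\pi_n\le\sum_{i\ge0}e^{-3i^2}\Pi_n(\cU(0,i+1))\lesssim P_n$. Thus, for each fixed $r$,
\begin{equation}\label{eq:tight}
\int e^{K_*/2}\omega_r\,d\pi_n\lesssim P_n.
\end{equation}

\paragraph{The prior charges straight jumps}
Let $Q_0=(\frac13,\frac23]^2$ and $g=8R_0n^{-1/2}\1_{Q_0}$. This function lives on a tree in $\cB(5,1/3)$, and $\sqrt n\|g\|\le3R_0$. By \eqref{eq:doubling} at $g$, we have $\Pi_n(\cU(g,R_0))\gtrsim P_n$. Since $\cU(g,R_0)\subset\cU(0,4R_0)$, inequality \eqref{eq:tight} shows that at least half of this mass has $K_*\le K_0$, for some constant $K_0\ge1$.

Take such a $\theta$. A leaf that meets $Q_0$ and is not contained in $[\frac16,\frac56]^2$ has at least a third of its area outside $Q_0$. It contributes at least $64R_0^2|\Omega_k\cap Q_0|/3$ to $n\|f_\theta-g\|^2$. These leaves therefore cover an area of at most $3/64$ within $Q_0$. As $|Q_0|=1/9$, some large leaf belongs to the family $\cQ$ of rectangles in $[\frac16,\frac56]^2$ with area at least $a=1/(18K_0)$. The height of any such leaf is at most $4R_0/\sqrt{na}\le1$ in absolute value.

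Add $\delta\in(0,1]$ to the height of the first leaf that belongs to $\cQ$. For fixed $T$ this is a translation, and it multiplies the normal density by at least $e^{-3/2}$. Hence
\begin{equation}\label{eq:straight}
\Pi_n\Bigl(\bigcup_{Q\in\cQ}\cU(\delta\1_Q,4R_0)\Bigr)\gtrsim P_n.
\end{equation}

\paragraph{The prior charges broken jumps}
For $Q\in\cQ$ and $0<\tau\le a$, let $Q^\tau$ be obtained by raising the left half of the top edge of $Q$ by $\tau$. Three vertical and four horizontal cuts represent $\1_{Q^\tau}$, with all cell sides at least $a/2$. This tree belongs to $\cB(8,a/2)$. Put $R_1=R(a/2)$ and $A=8R_1/\sqrt a$. Let $\tau$ range over the powers of $1/4$ in $[n^{-1/2},a]$, and take $\delta=A/\sqrt{n\tau}\le1$.

Group the rectangles of $\cQ$ by rounding their four coordinates down to multiples of $\tau$, and let $\cQ_\tau$ contain one rectangle from each group. Every $Q'\in\cQ$ satisfies $|Q'\triangle Q^\tau|\le5\tau$ for some $Q\in\cQ_\tau$, and then $\cU(\delta\1_{Q'},4R_0)\subset\cU(\delta\1_{Q^\tau},4R_0+3A)$. Combining \eqref{eq:straight} with \eqref{eq:doubling} and summing over $\tau$, we obtain
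\begin{equation}\label{eq:broken}
P_n\log n\lesssim\sum_\tau\sum_{Q\in\cQ_\tau}\Pi_n\bigl(\cU(\delta\1_{Q^\tau},R_1)\bigr)\le\int N(T)\,\omega_{R_1}(T)\,\pi_n(dT).
\end{equation}
Here $N(T)$ is the number of pairs $(\tau,Q)$ for which $\cU(\delta\1_{Q^\tau},R_1)$ contains a function on $T$. The last step uses Anderson's inequality \cite{Anderson}: a centered Gaussian measure gives a translate of a centered ellipsoid no more mass than the ellipsoid itself.

\paragraph{One tree serves few scales}
We show that $N(T)\lesssim K_*^6$. There are at most $\sum_\tau\tau^{-4}\le2n^2$ pairs in all, so we may assume that $K_*\le a\sqrt n/8$. Take a pair counted by $N(T)$, a corresponding function $f$ on $T$, and one of the five long edges of $Q^\tau$ (left, right, bottom, or either half of the top). Consider the segments of length $\tau/2$ that are perpendicular to this edge and centered on it. They fill an area of at least $a\tau/4$, and exactly half of each segment lies in $Q^\tau$.

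Suppose that no large leaf has a side parallel to the edge with coordinate within $\tau/4$ of it. Then a segment that meets a large leaf is contained in that leaf. The remaining segments fill an area of at most $K_*/n\le a\tau/8$. So $f$ is constant on segments that fill an area of at least $a\tau/8$, and
\[
n\|f-\delta\1_{Q^\tau}\|^2\ge n\,\frac{\delta^2}4\,\frac{a\tau}8=2R_1^2,
\]
a contradiction.

Each of the five edges thus lies within $\tau/4$ of a side coordinate of a large leaf, and there are at most $2K_*$ such coordinates on each axis. The two top edges produce two coordinates whose difference lies in $[\tau/2,3\tau/2]$. These intervals are disjoint for different $\tau$, which leaves at most $(2K_*)^2$ values of $\tau$. For each value there are at most $(4K_*)^4$ rectangles in $\cQ_\tau$. This proves $N(T)\lesssim K_*^6$.

Now \eqref{eq:broken} and \eqref{eq:tight} give $P_n\log n\lesssim P_n$, which is impossible.
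\end{proof}

\subsection{Penalized Least Squares on a Grid}
The geometry of Section 2 also yields an estimator that is easy to compute. Replace the random design in \eqref{eq:model} by the $n=N^d$ points $x_i$ of the grid $\{1/N,\dots,1\}^d$, and let $\|\cdot\|_n$ be the empirical norm. Let $\hat\theta$ minimize
\[
\sum_{i=1}^n\bigl(Y_i-f_\theta(x_i)\bigr)^2+\lambda H(T)
\]
over all real heights and all trees whose thresholds are multiples of $1/N$.

\begin{theorem}(Optimal Trees on a Grid)\label{thm:grid}
There is a universal constant $C$ such that, for $\lambda\ge C$ and every $f_0$, bounded or not,
\[
\E\|f_{\hat\theta}-f_0\|_n^2\le3\inf_\theta\Bigl\{\|f_\theta-f_0\|_n^2+\frac{\lambda H(T)}n\Bigr\},
\]
where the infimum is over the same trees and heights. The estimator can be computed in $O(dNn^2)$ arithmetic operations.
\end{theorem}

\begin{proof}
All constants in this proof are universal. View functions as vectors in $\R^n$ with Euclidean norm $|\cdot|$. For trees on the grid, $|f-f'|^2=n\|f-f'\|^2$. Take the patches for $\gamma=0$, and fix a competitor $f^*$ with tree $T^*$. For each patch and each integer $i\ge0$, let $V_{\cP,i}$ be the supremum of $\langle\xi,f-f^*\rangle$ over functions $f$ on grid trees in $\cP$ with $|f-f^*|\le2^i$. Empty sets are ignored.

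By \ref{C1} and Dudley's entropy bound, $\E V_{\cP,i}\le C2^i\sqrt K$. By Gaussian concentration, $V_{\cP,i}$ exceeds its mean by $2^i\sqrt{2y}$ with probability at most $e^{-y}$ (see \cite{Massart} for both results). Take $y=\lambda_1D_\cP+i+x$ with $x\ge0$, and use Lemma~\ref{lem:patch}. With probability at least $1-2e^{-x}$, for all $\cP$ and $i$,
\[
2V_{\cP,i}\le4^i/32+C(D_\cP+i+x)\le4^i/16+C'(D_\cP+x).
\]
For a given $f$, the smallest admissible $i$ has $4^i\le1+4|f-f^*|^2$. Since $\log2\le D_\cP\le3H(T)$, we get
\[
2\langle\xi,f-f^*\rangle\le\tfrac12|f-f_0|^2+\tfrac12|f^*-f_0|^2+C(H(T)+x)
\]
simultaneously for all $f$. By the definition of $\hat f=f_{\hat\theta}$,
\[
|\hat f-f_0|^2+\lambda H(\hat T)\le|f^*-f_0|^2+\lambda H(T^*)+2\langle\xi,\hat f-f^*\rangle.
\]
For $\lambda\ge C$ it follows that $|\hat f-f_0|^2\le3|f^*-f_0|^2+2\lambda H(T^*)+2Cx$. Integrate over $x$, and absorb the resulting constant into $\lambda H(T^*)$.

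The computation uses the dynamic program of \cite{Donoho,CG}. The optimal criterion value on a rectangle is the smaller of two numbers. One is its residual sum of squares plus $\lambda\log(2d)$. The other is the minimum, over its cuts, of the optimal values of the two parts plus $-\lambda\log(p(1-p))$, where $p$ is the split fraction. There are at most $n^2$ rectangles, each with at most $dN$ cuts.
\end{proof}

\begin{remark}
Every tree on the grid has $H(T)\le K\log(4dN)$, so the theorem recovers the piecewise constant case of the oracle inequality in \cite{CG}, up to constants. If all splits of the true tree satisfy $\rho\le p_v\le1-\rho$, it gives the rate $K\log(2d/\rho)/n$.
\end{remark}

\section{Discussion}
For designs with a density bounded above and below, the factor $\log n$ in the theory of regression trees is the cost of searching for thin leaves. The quantity $\Gamma(T)$ measures this cost for each tree. When the tree is balanced, a single posterior does as well as an oracle that knows the partition, apart from the unavoidable factor $\log(2d)$. Independent standard normal heights cannot deliver this guarantee.

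Several questions remain. (a) The two bounds of Theorem~\ref{thm:local} differ by an additive term $K\log(2d)$, so the local characterization is complete only for fixed $d$ or when $\Gamma(T)$ dominates. (b) The prior depends on $n$ and $B$, the constants have not been optimized, and we have not studied sampling from the posterior. The polynomial-time estimator covers the first of our two notions of balance. (c) Ensembles need a different notion of balance, because the difference of two balanced stumps can be the indicator of a thin slab.

\end{document}
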